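# Rate-optimal Time-uniform Quantile Inference for Drifting and Adaptive Streams on a Finite Domain under Local Differential Privacy

Claude

*Autonomous unpublished manuscript*

## Abstract

We study time-uniform inference for quantiles under local differential privacy (LDP) when the observations need not be independent, identically distributed or randomly ordered. Users with values in $\{1,\dots,B\}$ arrive one at a time and report once. The future of the stream may be rewritten up to $R-1$ times in response to the public reports. Thus $R=1$ describes an arbitrary fixed sequence and $R=\infty$ a fully adaptive adversary.

We construct a nonasymptotic confidence sequence for all running empirical quantiles simultaneously. For a fixed quantile level, privacy budget $\epsilon\le1$, failure probability $\delta\le1/4$, and sufficiently large $B$ and $1/\alpha$, it is rate-optimal even for that single quantile. The number of users after which rank error $\alpha$ can be guaranteed at all times has exact order

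$$\frac{\log B+\Lambda^2\{\min(R\Lambda,\log B)+\log(1/\delta)\}}{\epsilon^2\alpha^2},\qquad \Lambda=\log\min(B,1/\alpha).$$

Under the same conditions, the exact order for a fixed stream inspected only once is obtained by deleting the term $\min(R\Lambda,\log B)$.

## 1 Introduction

Local differential privacy lets an untrusted curator learn from data that are randomized on users' devices [9]. Such data usually arrive over time, and the analyst watches the estimates while collection continues. The curator rarely controls who arrives when. Early users differ from late ones, and a population may react to what has been published about it.

Quantiles are standard summaries of these streams. When the distribution changes, a natural target is the *running quantile*, the quantile of all values that have arrived so far. It is defined without any sampling model.

Existing LDP methods for quantile inference rely on stationarity or random order. Liu et al. [15] combine stochastic gradient descent (SGD) with randomized response. Cai, Hu, Sun and Wu [6], whose paper is our starting point, use parallel SGD chains to construct asymptotic confidence sequences of iterated-logarithm width for i.i.d. data with a smooth density; see also [7]. They leave nonasymptotic confidence sequences for their iterates as an open direction. Aamand et al. [1] show that $\Theta(\log B/(\epsilon^2\alpha^2))$ users are needed to estimate one quantile at one time, with a protocol that visits users in random order. Liu, Chang and Hu [14] determine the integrated squared risk for the distribution function under i.i.d. sampling from a smooth density.

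Less is known for general streams. Private confidence sequences exist for drifting means [19]. Non-private ones exist for i.i.d. quantiles [13] and drifting distribution functions [17]. The non-interactive hierarchical mechanism [8] tolerates any arrival order, with a bound of $O(\log^3B/(\epsilon^2\alpha^2))$ users [1]. The closest algorithmic work is by Okoroafor et al. [18]. Without privacy, they estimate the distribution function of an adaptive stream from $O(\log B/\alpha^3)$ threshold queries, and they prove matching lower bounds for such queries.

The difficulty is that efficient protocols, including SGD, concentrate their questions near the current quantile. Later arrivals can move the running quantile to a place about which the earlier users were never asked.

Our contributions are as follows. Throughout, the domain is finite and each user reports once.

(i) We give an online protocol with a finite-sample confidence sequence that covers all quantiles at all times, without distributional assumptions (Theorem 1). It uses a different algorithm from the SGD of [6].

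(ii) For a fixed level, $\epsilon\le1$, $\delta\le1/4$ and large $B$ and $1/\alpha$, we prove a matching lower bound for every $R$ and over all sequentially interactive LDP protocols (Theorem 2). Each additional stage adds $\Lambda^3/(\epsilon^2\alpha^2)$ to the rate, until that term saturates at $\Lambda^2\log B/(\epsilon^2\alpha^2)$.

(iii) In the same range, we determine the cost of a single look at a fixed stream (Theorem 3). This separates the costs of arbitrary order, continuous monitoring and feedback.

Section 2 gives the model and the algorithms. Section 3 states the results, and Section 4 discusses their limitations. All proofs are in the Appendix.

## 2 Methodologies

Let $B\ge2$ and $[B]=\{1,\dots,B\}$. User $t$ holds $x_t\in[B]$. Put

$$S_t(\theta)=\sum_{s\le t}\mathbf 1\{x_s\le\theta\},\qquad F_t=S_t/t,\qquad Q_t(u)=\min\{\theta\in[B]:F_t(\theta)\ge u\},$$

with $\min\emptyset=B$. A point $q$ is *$\alpha$-accurate* for level $\tau$ at time $t$ if $Q_t(\tau-\alpha)\le q\le Q_t(\tau+\alpha)$.

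**Definition 1 (LDP protocol, see [9]).** *In round $t$ the curator chooses a kernel $\mathcal K_t$ as a function of the public transcript $Z_1,\dots,Z_{t-1}$, and user $t$ publishes $Z_t\sim\mathcal K_t(\cdot\mid x_t)$. The protocol is $\epsilon$-LDP if always $\mathcal K_t(\cdot\mid x)\le e^\epsilon\mathcal K_t(\cdot\mid x')$ for all $x,x'$. The curator's coin flips are recorded in the transcript, and all outputs are functions of it.*

**Definition 2 ($R$-stage stream).** *A source, which knows the protocol and has private randomness, writes down an infinite sequence of values at time $0$. After any round it may inspect the transcript and replace the unused part of the sequence. The stream is $R$-stage if at most $R-1$ replacements occur. It is called fixed if $R=1$ and fully adaptive if $R=\infty$.*

Fix $\tau\in(0,1)$. We consider two sample complexities.

- $N_R$ is the least $n_0$ for which some $\epsilon$-LDP protocol has the following property. On every $R$-stage stream, with probability at least $1-\delta$, its outputs are $\alpha$-accurate at all times $t\ge n_0$.
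- $N^{\rm one}$ is the least $n_0$ such that, for each $n\ge n_0$, some $\epsilon$-LDP protocol is $\alpha$-accurate at time $n$ with probability at least $1-\delta$ on every fixed stream.

Clearly $N^{\rm one}\le N_1\le N_R$.

Our protocol partitions $[B]$ into a few cells and counts users only up to their cell. A threshold $\theta$ suffers a rounding error only when it shares a cell with the user. We increase its weight when this appears to happen, and keep cells light so that it cannot happen often.

Cutting at the quantiles of exponential weights is an idea of [18]. The reports use the random-sign encoding of [4] and the dyadic decomposition of [8]. We use one report to steer the weights and a separate one to count. Neither has a variance polynomial in the number of cells, and their separation is what permits the sharp analysis for small $R$.

Let $r=\tanh(\epsilon/4)$. For a sign $s$, let $\mathrm{RR}(s)$ equal $s$ with probability $r$ and a uniform sign otherwise. It has mean $rs$ and is $\epsilon/2$-LDP. Given a horizon $n$ and a failure probability $\delta$, set

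$$b=\log\frac{6B}\delta,\quad m=\Big\lceil r\sqrt{n/b}\Big\rceil,\quad \eta=r\min\Big\{\frac12,\sqrt{b/n}\Big\},\quad \ell=\big\lceil\log_2(\min\{B,2m\}+1)\big\rceil.$$

Identify integers in $[0,2^\ell)$ with their binary digits, and write $\chi_u(y)=(-1)^{\langle u,y\rangle}$.

**Algorithm 1: One epoch with parameters $(n,\delta)$**

Start with $w_0\equiv1$ and $\widehat S_0\equiv0$ on $[B]$. For $t=1,\dots,n$, do the following with fresh independent randomness.

1. *Cells.* Let $|w_{t-1}|$ be the total weight. For $i\in[m]$, let $p_i$ be the least $p$ with $\sum_{\theta\le p}w_{t-1}(\theta)\ge i|w_{t-1}|/m$, and put $p_0=0$. The cells are the distinct singletons $\{p_i\}$ and the nonempty *gaps* $\{\theta:p_{i-1}<\theta<p_i\}$. Number them $1,2,\dots$ from the left, and let $c_t(\theta)$ be the number of the cell containing $\theta$.
2. *Steering report.* The user draws a uniform $u\in\{0,1\}^\ell$ and sends $u$ and $Y_t=\mathrm{RR}(\chi_u(c_t(x_t)))$. Put
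$$h_t(\theta)=r^{-1}Y_t\,\chi_u(c_t(\theta))\,\mathbf 1\{\theta\text{ lies in a gap}\}.$$
3. *Counting report.* The user draws uniform $i\in\{0,\dots,\ell-1\}$ and $v\in\{0,1\}^\ell$, and sends them with $Y_t'=\mathrm{RR}(\chi_v(\lfloor(c_t(x_t)-1)/2^i\rfloor))$. With $z=\lfloor c_t(\theta)/2^i\rfloor$, put $a_t(\theta)=(\ell/r)\chi_v(z-1)$ if $z$ is odd, and $a_t(\theta)=0$ otherwise.
4. *Update.* Set $w_t=w_{t-1}(1+\eta h_t)$ and $\widehat S_t=\widehat S_{t-1}+Y_t'a_t$.

Only two transmitted bits depend on $x_t$, so the protocol is $\epsilon$-LDP by composition. The functions $w_t$ and $\widehat S_t$ are step functions with $O(tm)$ pieces, so the domain never has to be enumerated. Define the boundary

$$\gamma_R(n,\delta)=\frac{\sqrt n}{r}\Big[5\sqrt b+\ell\min\Big\{\sqrt{2b},\ 20\sqrt{R(\ell+10)+\log(3/\delta)}\Big\}\Big].$$

**Algorithm 2: Confidence sequence with parameters $(n_0,\delta,R)$**

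1. For $j=1,2,\dots$, run Algorithm 1 afresh on the next $n_j=2^{j-1}n_0$ users, with $\delta_j=\delta/(j(j+1))$.
2. At a time $t$ in epoch $j$, add the current estimate $\widehat S$ to the final estimates of the earlier epochs and divide by $t$. Call the result $\widehat F_t$.
3. Put $\rho_t=t^{-1}\sum_{i\le j}\gamma_R(n_i,\delta_i)$. Output $q_t^\pm(\tau)=\min\{\theta:\widehat F_t(\theta)\ge\tau\pm\rho_t\}$.

The reports do not depend on $\tau$ or $R$.

## 3 Theoretical results

**Theorem 1.** *Let $\epsilon>0$, $\delta\in(0,1)$, $n_0\ge1$ and $R\in\{1,2,\dots,\infty\}$. On every $R$-stage stream in $[B]$, with probability at least $1-\delta$, the following hold for all $t\ge1$ and all $\tau\in(0,1)$: $\max_\theta|\widehat F_t(\theta)-F_t(\theta)|\le\rho_t$, and*

$$Q_t(\tau-2\rho_t)\le q_t^-(\tau)\le Q_t(\tau)\le q_t^+(\tau)\le Q_t(\tau+2\rho_t).\tag{1}$$

*If $\epsilon\le1$, $\delta\le1/4$ and $t\ge n_0$, then for an absolute constant $C$,*

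$$\rho_t^2\le C\,\frac{\log B+\lambda_t^2\big[\min(R\lambda_t,\log B)+\log\{\delta^{-1}\log(4t/n_0)\}\big]}{t\epsilon^2},\tag{2}$$

*where $\lambda_t=\log\min\{B,\,2+t\epsilon^2/\log(B/\delta)\}$.*

No variance or density has to be estimated, and the choice $R=\infty$ is valid for every stream. The next theorem shows that the resulting sample size is optimal.

**Theorem 2.** *For each $\tau\in(0,1)$ there are $B_0$ and $\alpha_0>0$ with the following property. Let $B\ge B_0$, $0<\alpha\le\alpha_0$, $0<\epsilon\le1$, $0<\delta\le1/4$ and $R\in\{1,2,\dots,\infty\}$. With $\Lambda=\log\min(B,1/\alpha)$,*

$$N_R\asymp\frac{\log B+\Lambda^2\{\min(R\Lambda,\log B)+\log(1/\delta)\}}{\epsilon^2\alpha^2},$$

*where the implied constants depend only on $\tau$. Algorithm 2 attains the upper bound for all quantile levels simultaneously.*

**Theorem 3.** *Under the conditions of Theorem 2,*

$$N^{\rm one}\asymp\frac{\log B+\Lambda^2\log(1/\delta)}{\epsilon^2\alpha^2}.$$

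For $\delta=1/4$, the results compare as follows.

| Stream | Accuracy required | Order of users $\times\,\epsilon^2\alpha^2$ |
|---|---|---|
| i.i.d. or random order [1] | one time | $\log B$ |
| fixed | one time | $\log B+\Lambda^2$ |
| fixed | all times | $\log B+\Lambda^3$ |
| $R$-stage | all times | $\log B+\Lambda^2\min(R\Lambda,\log B)$ |
| fully adaptive | all times | $\Lambda^2\log B$ |

When $\log B\ge\log^3(1/\alpha)$, following all quantiles of an arbitrary fixed stream forever costs the same, up to a constant, as estimating one quantile of i.i.d. data once. Interaction also helps even though the past need not predict the future. For suitable constant $\epsilon$ and $\alpha$, non-interactive protocols need $\Omega(\log^2B)$ users [1, 10], whereas $N_\infty=O(\log B)$.

At finer accuracy, drift has an unavoidable price. Substituting $\Lambda\asymp\log n$ in Theorems 2 and 3 gives the following.

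**Corollary 1.** *Fix $\tau$, $\epsilon\le1$ and $\delta\le1/4$, and let $B=n\to\infty$. On fixed streams, the smallest rank error that can be guaranteed with probability $1-\delta$ has order $(\log n)/\sqrt n$ at time $n$ alone. It has order $(\log n)^{3/2}/\sqrt n$ uniformly over $t\ge n$.*

Hence the iterated-logarithm widths of [6] cannot extend to drifting streams uniformly in the resolution of the data, whatever mechanism is used.

The lower bounds construct two streams that share one transcript but have incompatible quantiles. For a single block of users, we combine an interactive Assouad argument [2, 9] with the oscillation recursion that Bairaktari, Dahl and Larsen [3] introduced for centrally private counting; see also the four-ary tree in [12]. Padding with extreme values is used in [1], and nested intervals are used against sampling algorithms in [5]. We join the blocks by posterior resampling. This lets the source accumulate errors of one sign while the transcript carries no information about that sign.

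## 4 Concluding remark

We have determined, up to constants, the cost of estimating and monitoring a running quantile under LDP, from fixed streams to fully adaptive ones, in the parameter range of Theorem 2.

Several limitations remain. Optimality is proved for pure LDP with $\epsilon\le1$ and one report per user. The lower bound for $R>1$ uses a source that sees the public reports. The constants are not optimized, and we have run no experiments. Algorithm 1 uses much more memory than SGD, and the estimator in Theorem 3 comes from a separation argument that is not claimed to be efficient. Attaining these rates with small memory is a natural next question.

## A Proofs

### A.1 Upper bounds

Consider one epoch. Let $\mathcal F_t$ be generated by the source's randomness and the transcript through round $t$. Then $x_t$ and $c_t$ are $\mathcal F_{t-1}$-measurable. There are at most $\min\{B,2m\}<2^\ell$ cells, and each gap has weight at most $|w_{t-1}|/m$.

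Let $g_t(\theta)$ indicate that $\theta$ and $x_t$ lie in the same gap, and put $G_t=\sum_{s\le t}g_s$. For $0\le y,z<2^\ell$, inspecting the highest differing digit gives

$$\mathbf 1\{y<z\}=\sum_{i=0}^{\ell-1}\mathbf 1\big\{\lfloor z/2^i\rfloor\text{ is odd and }\lfloor y/2^i\rfloor=\lfloor z/2^i\rfloor-1\big\}.$$

Since $\mathbb E\chi_u(y)\chi_u(z)=\mathbf 1\{y=z\}$, it follows that

$$\mathbb E[h_t(\theta)\mid\mathcal F_{t-1}]=g_t(\theta),\qquad \mathbb E[Y_t'a_t(\theta)\mid\mathcal F_{t-1}]=\mathbf 1\{c_t(x_t)\le c_t(\theta)\}.$$

The last indicator minus $\mathbf 1\{x_t\le\theta\}$ lies in $[0,g_t(\theta)]$. Define the martingale $\mathcal E_t=\sum_{s\le t}\{Y_s'a_s-\mathbb E[Y_s'a_s\mid\mathcal F_{s-1}]\}$. Then

$$S_t+\mathcal E_t\le\widehat S_t\le S_t+G_t+\mathcal E_t.\tag{3}$$

Write $\beta=\ell/r$, so that $|a_t|\le\beta$.

**Lemma 1.** *On any stream, $\max_\theta G_n(\theta)\le5\sqrt{nb}/r$ with probability at least $1-\delta/3$.*

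*Proof.* If $b>n/4$, the bound exceeds $n$. Otherwise $\eta=r\sqrt{b/n}$.

The bound on the weight of a gap gives $\mathbb E[|w_t|\mid\mathcal F_{t-1}]\le(1+\eta/m)|w_{t-1}|$. Also $|\eta h_t|\le1/2$, and $(1+y)^{-1}\le1-y+2y^2$ for $|y|\le1/2$. Therefore

$$\mathbb E[(1+\eta h_t(\theta))^{-1}\mid\mathcal F_{t-1}]\le\exp\{-\eta g_t(\theta)+2\eta^2/r^2\}.$$

It follows that

$$e^{-\eta t/m}|w_t|\qquad\text{and}\qquad\sum_\theta\frac{\exp\{\eta G_t(\theta)-2\eta^2t/r^2\}}{w_t(\theta)}$$

are nonnegative supermartingales starting at $B$. By Markov's inequality, both are at most $e^b$ at time $n$, except with probability $2Be^{-b}=\delta/3$. On that event, $w_n(\theta)\le|w_n|$ yields

$$G_n(\theta)\le\frac nm+\frac{2\eta n}{r^2}+\frac{2b}\eta\le\frac{5\sqrt{nb}}r.\qquad\square$$

**Lemma 2.** *On an $R$-stage stream, each of the two bounds*

$$\max_{t\le n,\theta}|\mathcal E_t(\theta)|\le\beta\sqrt{2nb},\qquad \max_{t\le n,\theta}|\mathcal E_t(\theta)|\le20\beta\sqrt{n\{R(\ell+10)+\log(3/\delta)\}}$$

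*holds with probability at least $1-\delta/3$.*

*Proof.* We use the maximal Azuma–Hoeffding inequality. If a martingale starts at zero and has $s$ increments, each in a predictable interval of length $2A$, then its maximum modulus exceeds $A\sqrt{2su}$ with probability at most $2e^{-u}$. A union bound over $\theta$ proves the first bound.

*A segment without replacement.* Suppose a fixed sequence is used for $s$ rounds, starting from any weights. Condition on all steering reports of these rounds. They determine the cells and do not depend on the counting reports. The increments of $\mathcal E$ are therefore conditionally independent and centered.

Put $V(\theta)=\sum_{t\le s}c_t(\theta)<s2^\ell$. Every $c_t$ is nondecreasing, so $\theta$ and $\theta'$ lie in different cells in at most $|V(\theta)-V(\theta')|$ rounds. In all other rounds their increments coincide.

For $k\ge0$, group the thresholds by the value of $\lfloor4^kV(\theta)/s\rfloor$. These partitions are nested, and the $k$th has at most $2^\ell4^k$ classes. Choose a representative of each class, and let $\theta_k$ represent the class of $\theta$. Then $\theta_k$ and $\theta_{k-1}$ lie in different cells in at most $s4^{1-k}$ rounds. Moreover, $\mathcal E_t(\theta_k)=\mathcal E_t(\theta)$ once $4^k\ge s$.

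Let $v\ge0$ and $u=v+\log(4\cdot2^\ell)$. Except with probability $\sum_{k\ge0}2\cdot2^\ell4^ke^{-u-3k}\le e^{-v}$, we have for all $t\le s$, all $\theta$ and all $k\ge1$,

$$|\mathcal E_t(\theta_0)|\le\beta\sqrt{2su},\qquad|\mathcal E_t(\theta_k)-\mathcal E_t(\theta_{k-1})|\le4\cdot2^{-k}\beta\sqrt{2s(u+3k)}.$$

Jensen's inequality gives $\sum_{k\ge1}2^{-k}\sqrt{u+3k}\le\sqrt{u+6}$. Hence

$$\mathbb P\Big(\max_{t\le s,\theta}\mathcal E_t(\theta)^2>50\beta^2s(\ell+8+v)\Big)\le e^{-v}.\tag{4}$$

*Combining segments.* If $R>n$, the second bound follows from $|\mathcal E_t|\le2\beta n$. Otherwise take $s=\lceil n/R\rceil\le2n/R$. Cut the epoch at multiples of $s$ and at replacements. The cuts are stopping times, and there are at most $2R$ segments.

Let $T_i$ be the maximum, over times and thresholds, of the absolute noise accumulated within segment $i$. Set $T_i=0$ if there is no such segment. Up to its end, a segment agrees with a run of $s$ rounds without replacement. So (4) applies to $T_i$, conditionally on the history at the start of the segment.

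Thus $U_i=T_i^2/(50\beta^2s)-\ell-8$ satisfies $\mathbb E[e^{U_i/2}\mid\text{history}]\le2$. With probability at least $1-e^{-v}$, we obtain $\sum_{i\le 2R}U_i\le4R\log2+2v$, and then

$$\Big(\sum_iT_i\Big)^2\le2R\sum_iT_i^2\le400\beta^2n\{R(\ell+10)+v\}.$$

Take $v=\log(3/\delta)$. $\square$

**Proof of Theorem 1:** By (3), Lemma 1 and the smaller bound in Lemma 2, the count error throughout epoch $i$ is at most $\gamma_R(n_i,\delta_i)$, except with probability $\delta_i$. Since $\sum_i\delta_i=\delta$, the bound on $\widehat F_t-F_t$ follows.

On this event, $F_t(\theta)\ge u+\rho_t$ implies $\widehat F_t(\theta)\ge u$, which implies $F_t(\theta)\ge u-\rho_t$. Taking $u=\tau\pm\rho_t$ proves (1).

If $t\ge n_0$ lies in epoch $j$, then $n_j\le2t$. Hence $j\le\log_2(4t/n_0)$ and $\sum_{i\le j}\sqrt{n_i}\lesssim\sqrt t$. In each epoch $i\le j$ we have $\ell\lesssim\lambda_t$ and $\log(6/\delta_i)\lesssim\log\{\delta^{-1}\log(4t/n_0)\}$. Since $r\asymp\epsilon$, this gives (2). $\square$

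**Proof of the upper bound in Theorem 2:** We may assume $\Lambda\ge1$. Let $\Gamma$ be the numerator in the theorem, so that $\Gamma\le2\Lambda^2\log(B/\delta)$. Take $n_0=\lceil y_0\Gamma/(\epsilon^2\alpha^2)\rceil$ with $y_0\ge1$, and write $t\ge n_0$ as $t=y\Gamma/(\epsilon^2\alpha^2)$.

Then $\lambda_t\lesssim\Lambda\log(ey)$ and $t/n_0\le y$. By (2), $\rho_t\lesssim\alpha\log^{3/2}(ey)/\sqrt y$. If $y_0$ is a large absolute constant, then $\rho_t\le\alpha/2$ for all $y\ge y_0$. Now apply (1). $\square$

**Proof of the upper bound in Theorem 3:** Run one epoch of length $n$ on a fixed stream, and condition on all steering reports. We use isotonic regression with suitably randomized weights, which avoids a union bound over thresholds.

For a strictly positive probability vector $\pi$ on $[B]$, let $\mathrm{av}_\pi(f;I)$ be the $\pi$-weighted average of $f$ on an interval $I$. Put $\mathcal M_\pi f(\theta)=\max_{I\ni\theta}\mathrm{av}_\pi(|f|;I)$. The Hardy–Littlewood inequality for arbitrary measures on the line [11] gives

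$$\sum_\theta\pi(\theta)\{\mathcal M_\pi f(\theta)\}^2\le16\sum_\theta\pi(\theta)f(\theta)^2.\tag{5}$$

Let $T=\sum_{t\le n}s_ta_t$, with independent uniform signs $s_t$. Its conditional law depends only on the cells, so the curator knows it. Put $y=\beta\sqrt{8n\log(576/\delta)}$, $\lambda=y/(4n\beta^2)$, and

$$A(\pi,\theta)=\mathbb E\exp\{2\lambda\mathcal M_\pi T(\theta)\}.$$

The map $f\mapsto\exp\{\lambda\mathcal M_\pi f(\theta)\}$ is convex, and $\sum_ts_tY_t'a_t$ has the same law as $T$. Symmetrization therefore gives

$$\mathbb E\exp\{\lambda\mathcal M_\pi\mathcal E_n(\theta)\}\le A(\pi,\theta).$$

By Jensen's inequality, $\exp(\lambda\mathcal M_\pi T)\le\mathcal M_\pi(e^{\lambda|T|})$. Together with (5) and Hoeffding's lemma, this yields

$$\sum_\theta\pi(\theta)A(\pi,\theta)\le K:=32e^{2\lambda^2n\beta^2}.$$

Some finite convex combination of the vectors $A(\pi,\cdot)$ has every coordinate below $3K$. Otherwise, separating their convex hull from that open orthant gives a probability vector $p$ with $\sum_\theta p(\theta)A(\pi,\theta)\ge3K$ for all $\pi$. But for $\pi=(p+\mathrm{Unif})/2$ this sum is at most $2K$.

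The curator draws $\pi$ from such a combination, independently of the counting reports. Markov's inequality gives, for each $\theta$,

$$\mathbb P\{\mathcal M_\pi\mathcal E_n(\theta)>y\}\le96e^{-y^2/(8n\beta^2)}=\delta/6.\tag{6}$$

Define the nondecreasing function

$$\widetilde S(\theta)=\max_{i\le\theta}\min_{j\ge\theta}\mathrm{av}_\pi(\widehat S_n;[i,j]),$$

and output $\widehat q=\min\{\theta:\widetilde S(\theta)\ge\tau n\}$. Take $i=\theta$ for a lower bound and $j=\theta$ for an upper bound. By (3) and monotonicity of $S_n$,

$$|\widetilde S(\theta)-S_n(\theta)|\le\max G_n+\mathcal M_\pi\mathcal E_n(\theta).$$

As in the preceding proof, $5\sqrt{nb}/r+y\le\alpha n$ whenever $n\ge C\{\log B+\Lambda^2\log(1/\delta)\}/(\epsilon^2\alpha^2)$ with $C$ large. Apply Lemma 1, and apply (6) at the deterministic points $Q_n(\tau+\alpha)$ and $Q_n(\tau-\alpha)-1$, omitting the second if it is zero.

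With probability at least $1-\delta$, we get $\widetilde S\ge\tau n$ at the first point and $\widetilde S<\tau n$ at the second. Since $\widetilde S$ is nondecreasing, $\widehat q$ is $\alpha$-accurate. $\square$

### A.2 Lower bounds

For $\epsilon>0$ put $\varsigma=e^{\epsilon/2}(e^\epsilon-1)$. For an $\epsilon$-LDP kernel $\mathcal K$, let $q_z(x)$ be the density of $\mathcal K(\cdot\mid x)$ with respect to $\mathcal K(\cdot\mid1)$. Then $q_z\ge e^{-\epsilon}$ and $\max_xq_z-\min_xq_z\le e^\epsilon-1$. Bounding KL divergence by chi-square divergence gives, for input laws $P$ and $P'$,

$$\mathrm{KL}(\mathcal KP\,\|\,\mathcal KP')\le e^\epsilon\int\Big(\int q_z\,d(P-P')\Big)^2\mathcal K(dz\mid1).\tag{7}$$

Suppose a random block $X^+$ is fed to a protocol and produces the transcript $Z$. Its *twin* $X^-$ is a conditionally independent draw from the law of $X^+$ given $Z$.

**Lemma 3.** *There are absolute constants $c_1,C_1,d_0>0$ with the following property. Let $d,k$ be integers with $d\ge d_0(1+\varsigma)$ and $k\varsigma^2\ge32^d$. Put $M=4^d$ and $\sigma=d\sqrt k/\varsigma$. There is a law $\mu$ on $[M]^k$ such that, for $X^+\sim\mu$ and every $\epsilon$-LDP protocol,*

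$$\mathbb E|D(U)|\ge c_1\sigma,\qquad\mathbb E\{S^\pm(U)-kU/M\}^2\le C_1\sigma^2,\tag{8}$$

$$\mathbb E\max_xD(x)\ge c_1\sigma\sqrt d,\qquad\mathbb E\max_xD(x)^2\le C_1\sigma^2d.\tag{9}$$

*Here $S^\pm(x)$ counts the entries of $X^\pm$ that are at most $x$, $D=S^+-S^-$, and $U$ is an independent uniform point of $[M]$.*

*Proof. The prior.* Regard $[M]$ as the leaves of a four-ary tree, and identify each node with its interval of leaves. An internal node $v$ has children $v_1,\dots,v_4$ from left to right. For $j=(v,i)$ with $i\in\{1,2\}$, put

$$\omega_j=|v|/M,\qquad\nu_j=\mathrm{Unif}(v_i)-\mathrm{Unif}(v_{i+2}),\qquad\varphi_j(x)=\nu_j([1,x]).$$

Then $\sum_j\omega_j=2d$, and $\varphi_j$ takes values in $[0,1]$ and vanishes outside $v$. Set $(I_j,I_j')=(v_2,v_4)$ if $i=1$, and $(I_j,I_j')=(v_3,v_1)$ if $i=2$. In both cases $\varphi_j=1$ on $I_j$ and $\varphi_j=0$ on $I_j'$.

For independent uniform signs $\xi_j$, define

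$$P_\xi=\mathrm{Unif}[M]+a\sum_j\xi_j\nu_j,\qquad a=\frac{\sqrt{d/k}}{3\varsigma}\le\frac{4^{-d}}3.$$

The relative change of each point mass is at most $a\sum_{i=1}^d4^i<1$, so $P_\xi$ is a probability law. Let $F_\xi$ be its distribution function. Under $\mu$, draw $\xi$ and then $k$ independent values from $P_\xi$.

*The information bound.* The functions $\psi_j=\mathbf 1_{v_i}-\mathbf 1_{v_{i+2}}$ are centered and orthogonal in $L^2(\mathrm{Unif}[M])$. They satisfy $\|\psi_j\|^2=\omega_j/2$ and $\langle q_z,\psi_j\rangle=(\omega_j/4)\int q_z\,d\nu_j$. Bessel's inequality gives

$$\sum_j\omega_j\Big(\int q_z\,d\nu_j\Big)^2\le8\,\mathrm{Var}\{q_z(U)\}\le2(e^\epsilon-1)^2.$$

Let $\mathbb P_\xi$ be the law of the transcript, and let $\xi^j$ be $\xi$ with sign $j$ flipped. By (7) and the chain rule,

$$\sum_j\omega_j\,\mathrm{KL}(\mathbb P_\xi\|\mathbb P_{\xi^j})\le8ka^2\varsigma^2=8d/9.$$

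Put $m_j=\mathbb E[\xi_j\mid Z,\xi_{-j}]$, so that $\mathbb E|m_j|=\mathbb E\,\mathrm{TV}(\mathbb P_\xi,\mathbb P_{\xi^j})$. The Pinsker and Cauchy–Schwarz inequalities give $\sum_j\omega_j\mathbb E|m_j|\le\sqrt{2d\cdot4d/9}\le d$. Hence

$$\sum_j\omega_j(1-\mathbb E|m_j|)\ge d.\tag{10}$$

Draw the twin together with its parameter $\xi'$ from the posterior, and put $f=F_\xi-F_{\xi'}$. Given $Z$, the vectors $\xi$ and $\xi'$ are i.i.d.

*The maximum of $f$.* We adapt the recursion of [3]. Let $\mathrm{osc}(I)=\max_If-\min_If$ and $\mathrm{mid}(I)=(\max_If+\min_If)/2$. Put $\Delta_j=\mathrm{mid}(I_j)-\mathrm{mid}(I_j')$. Comparing the maximum on one interval with the minimum on the other gives

$$\mathrm{osc}(v)\ge\tfrac12\{\mathrm{osc}(I_j)+\mathrm{osc}(I_j')\}+|\Delta_j|.$$

Average over the two indices at $v$ and iterate down the tree. This gives $\mathrm{osc}([M])\ge\frac12\sum_j\omega_j|\Delta_j|$.

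Now $\Delta_j$ equals $a\xi_j$ plus a function of $(\xi_{-j},\xi')$. Therefore $\mathbb E[|\Delta_j|\mid Z,\xi_{-j},\xi']\ge a(1-|m_j|)$. Since $f$ and $-f$ have the same law, (10) yields

$$\mathbb E\max f=\tfrac12\mathbb E\,\mathrm{osc}([M])\ge ad/4.\tag{11}$$

Also $|f|\le4ad$, since at most $2d$ of the $\varphi_j$ are nonzero at any point.

*A typical value of $f$.* Put $u_j=\mathbf 1_{I_j}-\mathbf 1_{I_j'}$ and $W=\sum_j(\xi_j-m_j)u_j(U)$. Up to signs and order the $u_j$ are the $\psi_j$, so $\mathbb EW^2\le\sum_j\omega_j/2=d$.

The variable $\xi_j-m_j$ is centered given $(Z,\xi_{-j},\xi')$, and $\langle u_j,\varphi_j\rangle=\omega_j/4$. By (10),

$$\mathbb E[f(U)W]=\frac a4\sum_j\omega_j(1-\mathbb Em_j^2)\ge\frac{ad}4.$$

Thus $\mathbb Ef(U)^2\ge a^2d/16$. For each $x$, the difference $F_\xi(x)-x/M$ is a Rademacher sum of variance at most $2a^2d$. Its fourth moment is at most $12a^4d^2$, so $\mathbb Ef(U)^4\le192a^4d^2$. Hölder's inequality gives

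$$\mathbb E|f(U)|\ge\frac{\{\mathbb Ef(U)^2\}^{3/2}}{\{\mathbb Ef(U)^4\}^{1/2}}\ge\frac{a\sqrt d}{900}.\tag{12}$$

*Passing to counts.* The Dvoretzky–Kiefer–Wolfowitz inequality [16] states that $\mathbb P(\|S^+-kF_\xi\|_\infty>y\mid\xi)\le2e^{-2y^2/k}$. Hence $\mathbb E\|S^+-kF_\xi\|_\infty^2\le k$. The same holds for $(S^-,\xi')$, which has the same law.

Finally, $ka\sqrt d=\sigma/3$ and $\sqrt k\le\sigma/d_0$. For $d_0$ large, (11), (12) and the upper moment bounds above imply (8) and (9). $\square$

**Proof of the lower bounds in Theorems 2 and 3:** We temporarily allow $\epsilon\le\epsilon_1$ for a fixed $\epsilon_1\ge1$, so that $\varsigma\asymp\epsilon$. Implied constants, $B_0$ and $\alpha_0$ may depend on $\tau$ and $\epsilon_1$. We prove the following bounds, where $\delta_0<1/4$ and $L_0=\max\{2,\lceil16C_1/c_1^2\rceil\}$ are absolute constants.

- (a) $\epsilon^2\alpha^2N^{\rm one}\gtrsim\log B$ if $\delta\le1/4$.
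- (b) $\epsilon^2\alpha^2N^{\rm one}\gtrsim\Lambda^2\log(1/\delta)$ if $\delta\le\delta_0$.
- (c) $\epsilon^2\alpha^2N_1\gtrsim\Lambda^3$ if $\delta\le\delta_0$.
- (d) $\epsilon^2\alpha^2N_R\gtrsim\Lambda^2\min(R\Lambda,\log B)$ if $\delta\le1/4$ and $R>L_0$.

These suffice. If $\delta_0<\delta\le1/4$, run $J$ independent copies of a protocol and output their median, where $J$ is an odd absolute constant with $e^{-J/8}\le\delta_0$. This is $J\epsilon$-LDP. On any deterministic sequence the copies fail independently, so the median fails with probability at most $\delta_0$. Taking $\epsilon_1=J$ extends (b) and (c) to all $\delta\le1/4$ for $\epsilon\le1$. For $R\le L_0$, bound (c) implies the conclusion of (d).

*Proof of (a).* This is the Fano construction of [1]. Choose $\vartheta$ uniformly from $\{2,\dots,B-1\}$. Draw i.i.d. values with masses $\tau-2\alpha$, $4\alpha$ and $1-\tau-2\alpha$ at $1$, $\vartheta$ and $B$.

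Take $n=\lceil c\log B/(\epsilon^2\alpha^2)\rceil$. For large $B$ we have $n\alpha^2\ge2$. By Hoeffding's inequality, $\vartheta$ is then the only $\alpha$-accurate point with probability at least $0.95$. A successful protocol therefore identifies it with probability at least $0.7$.

By (7), any two transcript laws have KL divergence at most $16n\alpha^2\varsigma^2$. Fano's inequality gives $0.7\log(B-2)\le16n\alpha^2\varsigma^2+\log2$. This is false for small $c$ and large $B$.

*Common setup for (b)–(d).* Let $\tau_*=\min(\tau,1-\tau)$ and $d=\lfloor\Lambda/(2L_0)\rfloor$. Then $d\asymp\Lambda$, $32^d\le1/\alpha$ and $M=4^d<B$. For a number of blocks $L\ge1$ specified below, put $\Gamma=Ld^2$ in (b) and $\Gamma=Ld^3$ in (c) and (d). Set

$$n=\Big\lceil\frac{c\,\Gamma}{\epsilon^2\alpha^2}\Big\rceil,\qquad k=\Big\lfloor\frac{\tau_*n}{4L}\Big\rfloor.$$

Choose $c$ small first, and then $B_0$ and $1/\alpha_0$ large. Then $k\varsigma^2\ge1/\alpha$, Lemma 3 applies, and $\alpha n\ge1$. The quantity $L\sigma$ in (b), or $L\sigma\sqrt d$ in (c) and (d), is

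$$\gtrsim\sqrt{\Gamma n}/\epsilon\gtrsim\alpha n/\sqrt c.\tag{13}$$

It can therefore be made larger than any required constant multiple of $\alpha n$.

In each case we couple two admissible streams so that they share one transcript. Call it a *conflict* if, at some time $t$ when accuracy is required, there is a threshold $x$ with

$$F_t^+(x)\ge\tau+\alpha\qquad\text{and}\qquad F_t^-(x)<\tau-\alpha.$$

Then $Q_t^+(\tau+\alpha)\le x<Q_t^-(\tau-\alpha)$, so the common output fails on one stream. It suffices to produce a conflict with probability greater than $2\delta$.

*Proof of (b).* Feed in $L$ independent blocks with law $\mu$. After each block, draw its twin given the transcript so far. Later reports depend on a block only through the transcript. The joint law is therefore invariant under exchanging any set of blocks with their twins.

Let $U$ be an independent uniform point of $[M]$, and define

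$$A^\pm=\sum_{p=1}^L\{S_p^\pm(U)-kU/M\},\quad Y=\sum_p|D_p(U)|,\quad H=\sum_{p,\pm}|S_p^\pm(U)-kU/M|.$$

Then $Y\le H$. Applying (8) conditionally to each block gives $\mathbb EY\ge c_1L\sigma$ and $\mathbb EH^2\le4C_1L^2\sigma^2$. With $K=16C_1/c_1$, it follows that $\mathbb E[Y;H>KL\sigma]\le c_1L\sigma/4$. Hence

$$\mathbb P(Y\ge c_1L\sigma/2,\ H\le KL\sigma)\ge c_1/(4K).$$

This event is invariant under the exchanges, and some set of exchanges makes every $D_p(U)$ nonnegative. So with probability at least $2^{-L}c_1/(4K)$,

$$A^+-A^-\ge c_1L\sigma/2\qquad\text{and}\qquad|A^\pm|\le KL\sigma.\tag{14}$$

Draw $V$ independently and uniformly from $[-KL\sigma,KL\sigma]$. Extend both streams by $\lfloor\tau n-LkU/M-V\rfloor$ copies of $1$, followed by copies of $B$. For large $d$ we have $\sigma/k\le d\,32^{-d/2}\le1/K$, so the number of ones added lies in $[0,n-Lk]$. Each stream, together with the transcript, has the law of a run on a sequence drawn in advance.

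At time $n$, the counts at $U$ lie in $(\tau n+A^\pm-V-1,\ \tau n+A^\pm-V]$. A conflict therefore occurs if

$$A^-+\alpha n<V\le A^+-\alpha n-1.$$

Given (14), this has probability at least $c_1/(8K)$, by (13). The conflict probability is thus at least $c_22^{-L}$, where $c_2=c_1^2/(32K^2)$. Choose $L=\lfloor\log_2(c_2/(4\delta))\rfloor$. Then $c_22^{-L}>2\delta$, and $L\asymp\log(1/\delta)$ if $\delta_0$ is small. Hence $N^{\rm one}>n$.

*Proof of (c).* Take $L=1$. Extend a block and its twin by $P=\lceil\tau n\rceil$ copies of $1$ and then by copies of $B$ forever. Since $D(M)=0$, we have $\max D\ge0$. By (9) and the Paley–Zygmund inequality, with probability at least $c_1^2/(4C_1)$ some $x$ satisfies

$$D(x)\ge c_1\sigma\sqrt d/2>6\alpha n.$$

Put $y=P+\{S^+(x)+S^-(x)\}/2$ and $t=\lceil y/\tau\rceil$. For large $n$ we have $k+P\le n\le t\le2n$ and $y\le\tau t<y+1$. At time $t$ the counts at $x$ are $y\pm D(x)/2$, which gives a conflict. Requiring $\delta_0<c_1^2/(8C_1)$ proves $N_1>n$.

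*Proof of (d).* Take $L=\min\{R-1,\lfloor\log B/(2d)\rfloor\}$. Then $L\ge L_0$, $Ld\asymp\min(R\Lambda,\log B)$ and $(M+1)^L\le5^{dL}<B$. Put $s_p=(M+1)^{L-p}$ and $z_1=1$.

In phase $p=1,\dots,L$, embed $[M]$ in $[B]$ by $i\mapsto z_p+is_p$. Feed in an embedded block $X_p^+\sim\mu$, and draw its twin $X_p^-$ given the earlier phases and the new reports. Let $i_p$ be the smallest maximizer of $D_p$, and set $z_{p+1}=z_p+i_ps_p$.

Let $z=z_{L+1}$. Since $M\sum_{j>p}s_j=s_p-1$, we have $z_{p+1}\le z<z_{p+1}+s_p$. A value $z_p+is_p$ from phase $p$ is therefore at most $z$ exactly when $i\le i_p$. All these values, and $z$ itself, lie in $[1,(M+1)^L]$. The two streams have counts $A^\pm=\sum_pS_p^\pm(i_p)$ at $z$, so

$$A^+-A^-=\sum_p\max_xD_p(x).$$

Extend both streams by $\lfloor\tau n-(A^++A^-)/2\rfloor\in[0,n-Lk]$ copies of $1$, followed by copies of $B$.

Both streams are admissible. The source just described generates the plus stream with $L\le R-1$ replacements. A second source instead feeds in $X_p^-\sim\mu$, draws $X_p^+$ as its twin, and applies the same rules for $i_p$ and the padding. In either construction, given the earlier phases and the new reports, the two blocks are i.i.d. from the same posterior. By induction on $p$, both sources generate the same joint law of all blocks, twins and reports.

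Apply (9) conditionally in each phase. Chebyshev's inequality for martingales gives

$$\mathbb P\big(A^+-A^-<c_1L\sigma\sqrt d/2\big)\le\frac{4C_1}{c_1^2L}\le\frac14.$$

Otherwise $A^+-A^->6\alpha n$ by (13), and there is a conflict at time $n$ and threshold $z$. Its probability is at least $3/4>2\delta$, so $N_R>n$. This proves (d) and completes the proofs of Theorems 2 and 3. $\square$
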